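\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\E{{\mathbb E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\newcommand{\pf}{\noindent\emph{Proof.} }
\newcommand{\eop}{\hfill$\Box$\medskip}
\newcommand{\step}[1]{\bigskip\noindent\textbf{#1}\par\medskip\noindent}

\begin{document}

\title{Cram\'er Type Moderate Deviations for Nonlinear Random Fields with Polynomially Decaying Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\textbf{Abstract}\end{center}
We prove Cram\'er's formula, in its Legendre transform form, for sums over cubes of stationary random fields that are nonlinear functions of i.i.d.\ innovations. It holds in the full range $0\le x\le cn^{d/2}$ with relative error $O((x+1)n^{-d/2})$. We assume an exponential moment, a positive long-run variance, and Lipschitz or bounded difference coefficients $\delta_i$ with $\sum|i|^{2a}\delta_i^2<\infty$ for some $a>d$. This includes $\delta_i=O(|i|^{-\alpha})$ with $\alpha>3d/2$. The theorem is false for $a=d$ and for $\alpha=3d/2$. The main step is a mixing theorem for the conjugate measures.\\

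\noindent Keywords: Cram\'er type moderate deviation, conjugate method, Gibbs measure, maximal correlation, nonlinear random field.\\

\noindent\textit{MSC 2020 subject classification}: 60F10, 60G60, 82B20

\section{Introduction}

This paper concerns exact tail asymptotics for partial sums of stationary random fields that depend nonlinearly, and with infinite range, on independent innovations. The model for such results is the theorem of Cram\'er (1938), in the form given by Petrov (1975, Chapter VIII). If $S_n$ is a sum of $n$ i.i.d.\ centered variables with variance $\sigma^2$ and an exponential moment, then for $0\le x=o(\sqrt n)$,
\begin{equation}\label{classical}
\frac{P(S_n\ge x\sigma\sqrt n)}{1-\Phi(x)}=\exp\Big\{\frac{x^3}{\sqrt n}\lambda\Big(\frac x{\sqrt n}\Big)\Big\}\Big(1+O\Big(\frac{x+1}{\sqrt n}\Big)\Big).
\end{equation}
The exponent equals $x^2/2-\Lambda_n^*(x\sigma\sqrt n)$, where $\Lambda_n^*$ is the Legendre transform of the cumulant generating function of $S_n$.

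Beknazaryan, Sang and Xiao (2019) sought the optimal range and error term for random fields. They proved the analogue of \eqref{classical} for linear fields with short or long memory. Linear models with finitely many moments had been treated by Peligrad et al.\ (2014) and Sang and Xiao (2018). For a linear field the partial sum is a weighted sum of independent variables, and the conjugate measure is a product measure.

Nonlinear fields lack this structure. Finite range and local dependence have been handled by cumulants (Heinrich (1990)) and by Stein's method (Liu and Zhang (2023); see also Liu, Liu and Lu (2026)). For functions of infinitely many innovations, the usual framework is that of Wu (2005) and El Machkouri, Voln\'y and Wu (2013). For time series in this framework, Wu and Zhao (2008) proved moderate deviations, and Jirak (2016, 2026a, 2026b) obtained optimal Berry--Esseen bounds and moderate deviations. These papers use $L^p$ dependence coefficients, which are less restrictive than the uniform ones used here. However, finitely many moments in general confine $x$ to the order $\sqrt{\log n}$. For bounded sequences, Fan (2019) reached small powers of $n$ by martingale approximation. We know of no earlier result with the range and error term of \eqref{classical} for a general class of nonlinear fields with polynomially decaying dependence.

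Our objective is to prove such a result and to find the decay that it requires. Suppose that the innovations have an exponential moment, that the long-run variance is positive, and that an innovation at distance $|i|$ has uniform influence $O(|i|^{-\alpha})$. Theorem \ref{T1} gives the full analogue of \eqref{classical} on $\Z^d$ when $\alpha>3d/2$. Theorem \ref{T2} shows that it can fail when $\alpha=3d/2$. For $d=1$ the exponent $3/2$ agrees with the obstruction to the Berry--Esseen rate in Jirak (2026a). It also corresponds to the square summability threshold for uniqueness of $g$-measures (Johansson and \"Oberg (2003), Berger, Hoffman and Sidoravicius (2018)).

The difficulty is that the conjugate measure is now a Gibbs measure with many-body interactions of infinite range. For bounded innovations, the criterion of Dobrushin (1968) can be checked from the influences $\delta_i$ when $\sum_{i,k}\min(\delta_i,\delta_k)<\infty$, which for power decay means $\alpha>2d$. We reach $3d/2$ by a recursion for maximal correlations, in which distant regions are decoupled by a mean field approximation. The recursion uses a variant of the tensorization argument of Witsenhausen (1975). Tensorization under dependence, and its use for spin systems, are due to Peyre (2010). We then estimate the variance under all small real tilts, and pass from real to imaginary tilts by polynomial interpolation. Characteristic functions are bounded by conditioning, in the spirit of Dobrushin and Tirozzi (1977).

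We write $|i|$ for the maximum norm on $\Z^d$, $\Gamma_n=[-n,n]^d\cap\Z^d$ and $N=|\Gamma_n|$. A cube of side $L$ has $L^d$ sites. The variable $\xi$ is standard normal with distribution function $\Phi$, and $\|Z\|_\psi=\inf\{u>0:\E e^{|Z|/u}\le2\}$. Positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $d$, the innovation law, $a$, $(\delta_i)$ and $\sigma$. Section \ref{main} states the main results, Section \ref{appl} gives applications, and Section \ref{proofs} contains the proofs.

\section{Main results}\label{main}

Let $\varepsilon_i$, $i\in\Z^d$, be i.i.d.\ real random variables with law $\mu$, satisfying Cram\'er's condition
\begin{equation}\label{cramer}
\E e^{H|\varepsilon_0|}<\infty\quad\text{for some }H>0.
\end{equation}
Let $\delta_i\ge0$ be summable and put $w(u,v)=(1+|u|+|v|)\mathbf 1\{u\ne v\}$. Let $g$ be a Borel function on $\{\omega\in\R^{\Z^d}:\sum\delta_i|\omega_i|<\infty\}$ such that
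\begin{equation}\label{infl}
|g(\omega)-g(\omega')|\le\sum_i\delta_i\,w(\omega_i,\omega_i').
\end{equation}
This covers functions with Lipschitz coefficients $\delta_i$. It also covers functions with bounded differences $\delta_i$ of innovations in any standard Borel space, since these can be coded by uniform variables. We consider the field
\begin{equation}\label{field}
X_j=g\big((\varepsilon_{j+i})_{i\in\Z^d}\big),\qquad \E X_j=0,
\end{equation}
under the dependence condition
\begin{equation}\label{dep}
\sum_{i\in\Z^d}|i|^{2a}\delta_i^2<\infty\quad\text{for some }a>d.
\end{equation}
Condition \eqref{dep} holds if $\delta_i=O(|i|^{-\alpha})$ with $\alpha>3d/2$. Expansion in martingale differences gives
\begin{equation}\label{cov}
|\Cov(X_0,X_k)|\le C\sum_i\delta_i\delta_{i-k},
\end{equation}
so $\sigma^2=\sum_k\Cov(X_0,X_k)$ is well defined. Denote
\[
S_n=\sum_{j\in\Gamma_n}X_j,\qquad B_n=\Var S_n,\qquad F_n(x)=P(S_n<x\sqrt{B_n}),
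\]
\[
\Lambda_n(t)=\log\E e^{tS_n},\qquad \Lambda_n^*(y)=\sup_t\{ty-\Lambda_n(t)\}.
\]

\begin{theorem}\label{T1}
Assume \eqref{cramer}--\eqref{dep} and $\sigma>0$. There are $c>0$ and $n_0$ such that, uniformly for $n\ge n_0$ and $0\le x\le cn^{d/2}$,
\begin{equation}\label{result}
\frac{1-F_n(x)}{1-\Phi(x)}=\exp\Big\{\frac{x^3}{n^{d/2}}\lambda_n\Big(\frac{x}{n^{d/2}}\Big)\Big\}\Big(1+O\Big(\frac{x+1}{n^{d/2}}\Big)\Big).
\end{equation}
Here $\lambda_n$ is defined by
\[
\frac{x^3}{n^{d/2}}\lambda_n\Big(\frac{x}{n^{d/2}}\Big)=\frac{x^2}2-\Lambda_n^*(x\sqrt{B_n}),
\]
and it is bounded on $(0,c]$ uniformly in $n\ge n_0$.
\end{theorem}

The lower tail is obtained by replacing $g$ with $-g$. For each $n$, the Taylor series of $\lambda_n$ is the usual Cram\'er series formed from the cumulants of $S_n$. We do not assert that its radius of convergence is bounded below.

\begin{corollary}\label{C1}
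Under the conditions of Theorem \ref{T1}, for $n\ge n_0$ and $0\le x\le cn^{d/2}$,
\begin{equation}\label{zone}
\Big|\log\frac{1-F_n(x)}{1-\Phi(x)}\Big|\le C\,\frac{1+x^3}{n^{d/2}}.
\end{equation}
In particular, the ratio tends to $1$ for $0\le x=o(n^{d/6})$.
\end{corollary}

This zone cannot be enlarged for i.i.d.\ fields with nonzero third moment. The next theorem shows that neither $a=d$ nor $\alpha=3d/2$ can be allowed.

\begin{theorem}\label{T2}
For every $d\ge1$ there is a bounded field satisfying \eqref{cramer}--\eqref{field}, with $\sigma>0$ and
\[
\delta_i=\frac{C}{(1+|i|)^{3d/2}\log(2+|i|)},
\]
for which \eqref{zone} holds for no choice of $C$ and $n_0$, even on $0\le x\le\log n$. These coefficients satisfy $\sum|i|^{2d}\delta_i^2<\infty$.
\end{theorem}

Theorem \ref{T1} rests on the following description of the conjugate measures
\[
dP_{n,t}=e^{tS_n-\Lambda_n(t)}\,dP.
\]
For disjoint sets $A,A'$ of sites, the maximal correlation $\rho(A,A')$ is the supremum of the correlations between square integrable functions of $(\varepsilon_i)_{i\in A}$ and of $(\varepsilon_i)_{i\in A'}$. Put $\eta=\min(a-d,1)$.

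\begin{theorem}\label{T3}
Assume \eqref{cramer}--\eqref{dep}. There is $t_1>0$ such that the following hold for $|t|\le t_1$.
\begin{itemize}
\item[(i)] Under $P_{n,t}$, $\rho(A,A')\le C|t|\dist(A,A')^{-\eta}$ for all $n$ and all disjoint $A,A'\subset\Z^d$.
\item[(ii)] $|\Lambda_n''(t)-B_n|\le C|t|n^d$ for all $n\ge1$.
\item[(iii)] If $\sigma>0$ and $n\ge n_0$, then for every bounded interval $\Delta$,
\[
\big|P_{n,t}(S_n-\Lambda_n'(t)\in\Delta)-P(\sqrt{B_n}\,\xi\in\Delta)\big|\le C\,\frac{1+|t||\Delta|}{n^{d/2}}.
\]
\end{itemize}
\end{theorem}

Part (iii) takes the place of the Berry--Esseen bound in the classical conjugate method. It suffices because the intervals that matter have length of order $1/|t|$.

\section{Applications}\label{appl}

Throughout this section the innovations satisfy \eqref{cramer}, and the field being summed is assumed to have $\sigma>0$.

\subsection{Transformations of linear random fields}

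Let $Y_j=\sum_ia_i\varepsilon_{j-i}$ with $\sum|i|^{2a}a_i^2<\infty$ for some $a>d$, and let $\varphi$ be Lipschitz. Then $X_j=\varphi(Y_j)-\E\varphi(Y_j)$ satisfies \eqref{infl} with $\delta_i=\mathrm{Lip}(\varphi)|a_{-i}|$, so \eqref{result} holds. Examples are absolute deviations $|Y_j-u|$ and excess losses $(Y_j-u)_+$. The same applies to Lipschitz functions of finitely many neighboring values, such as local maxima. The innovations need not have a density. When $\varphi$ is linear, the theorem of Beknazaryan, Sang and Xiao (2019) allows slower decay, including long memory.

\subsection{Nonlinear spatial autoregression}

Consider the model
\[
Y_j=\varphi\big((Y_{j+i})_{i\ne0}\big)+\varepsilon_j,\qquad |\varphi(y)-\varphi(y')|\le\sum_{i\ne0}\beta_i|y_i-y_i'|,
\]
where $\bar\beta=\sum\beta_i<1$ and $\beta_i=O(|i|^{-\alpha})$ with $\alpha>3d/2$. Iteration from the zero field gives the stationary solution (cf.\ Doukhan and Truquet (2007)). Its Lipschitz coefficients are at most $\sum_{k\ge0}\beta_i^{*k}$. If $k$ vectors sum to $i$, one of them has norm at least $|i|/k$. Hence $\beta_i^{*k}\le Ck^{1+\alpha}\bar\beta^{k-1}|i|^{-\alpha}$ for $i\neq0$, and \eqref{result} holds for $X_j=Y_j-\E Y_j$.

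\subsection{Approximation of risk measures}

Let $Q_{p,n}=\inf\{y:P(S_n>y)\le p\}$ be the value at risk of $S_n$. Theorem \ref{T1} determines it up to a bounded error, even for exponentially small $p$.

\begin{corollary}\label{C2}
Under the conditions of Theorem \ref{T1}, let $n\ge n_0$ and $e^{-cn^d}\le p\le1/3$. If $y_{p,n}>0$ solves $\sqrt{2\Lambda_n^*(y)}=\Phi^{-1}(1-p)$, then $|Q_{p,n}-y_{p,n}|\le C$.
\end{corollary}

\section{Proofs}\label{proofs}

\textbf{Proof of Theorems \ref{T1} and \ref{T3}}\\

\noindent By \eqref{dep} and H\"older's inequality, $\sum\delta_i^{2/3}<\infty$, and for $\ell>0$,
\begin{equation}\label{tails}
\Big(\sum_{|i|\ge\ell}\delta_i^2\Big)^{1/2}\le C\ell^{-d-\eta},\qquad \sum_{|i|\ge\ell}|i|^\eta\delta_i\le C\ell^{-d/2}.
\end{equation}
Put $\delta_j(A)=(\sum_{i\in A}\delta_{i-j}^2)^{1/2}$. If $A$ lies in a cube of side $L\ge\ell$, then
\begin{equation}\label{geom}
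\sum_{j:\,\dist(j,A)\ge\ell}\delta_j(A)\le C(L/\ell)^d\ell^{-\eta}.
\end{equation}
Indeed, at most $C(L+R)^d$ sites $j$ have $R\le\dist(j,A)<2R$, and the sum of $\delta_j(A)^2$ over them is at most $CL^dR^{-2d-2\eta}$. Apply the Cauchy--Schwarz inequality and sum over $R=2^k\ell$.

We also use the following elementary fact. If $\|Z\|_\psi\le\theta\le1/16$ and $p=e^Z/\E e^Z$, then
\begin{equation}\label{dens}
\|p-1\|_4\le C\theta,\qquad\|1/p\|_4\le C.
\end{equation}

\step{Step 1: A class of conjugate measures}
Let $I\subset\Z^d$ be finite. A Borel function $f$ on $\R^I$ \emph{has influences} $c_i$ if $|f(\omega)-f(\omega')|\le\sum_{i\in I}c_iw(\omega_i,\omega_i')$. Call $U$ \emph{admissible} if $U=\sum_{j\in J}f_j$, where $J\subset\Z^d$ is finite and $f_j$ has influences $\delta_{i-j}$. Then $U$ has influences $c_i$ with
\begin{equation}\label{ci}
c_i\le C,\qquad\sum_ic_i^2\le C|J|.
\end{equation}
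Admissibility is preserved when some coordinates are frozen, or are integrated against a fixed probability measure with finite first moments.

Let $|t|\le t_0$, where $t_0\in(0,1)$ is small and will be decreased finitely many times. The \emph{conjugate measure} $P_t^U$ has density proportional to $e^{tU}$ with respect to $P_0=\mu^I$. We omit $U$ when it is clear, and write $\E_t$, $\Var_t$, $\Cov_t$. Conditioning a conjugate measure on some coordinates gives a conjugate measure on the others.

The conditional law of $\omega_i$ given all other coordinates has a $\mu$-density $p$ with
\begin{equation}\label{site}
e^{-C|t|(1+|u|)}\le p(u)\le e^{C|t|(1+|u|)}.
\end{equation}
By averaging, this remains true given any subset of the other coordinates. If $p,\bar p$ are two such densities, then $\int(p-\bar p)^2/\bar p\,d\mu\le Ct^2$. Therefore
\begin{equation}\label{one}
\rho(\{i\},I\setminus\{i\})\le C_1|t|.
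\end{equation}
Replacing the coordinates by independent ones, one at a time, we also get from \eqref{site} that
\begin{equation}\label{mean}
|\E_tf-\E_0f|\le C|t|\sum_ic_i\quad\text{if $f$ has influences $c_i$.}
\end{equation}

We shall twice use the following \emph{binary splitting} of a finite subset of $\Z^d$. In round $k=0,1,\dots$, split each current part according to the residue modulo $2^{k+1}$ of the first coordinate, then of the second, and so on. Each round consists of $d$ successive splits into two halves. In round $k$ the two halves are at distance at least $2^k$. After finitely many rounds, every part has at most one element.

Fix $\rho_0\in(0,1/2]$ with $\prod_{k\ge0}(1-\rho_02^{-k\eta})^{-d}\le2$. Write $\Var^D$ for the conditional variance given the coordinates outside $D$.

\begin{lemma}\label{L1}
Suppose that $\rho(A,A')\le\rho_0\dist(A,A')^{-\eta}$ for all disjoint $A,A'$ and all conjugate measures with parameter $t$ on at most $m$ sites. Then these measures have the following properties.
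\begin{itemize}
\item[(a)] For a grid of disjoint cubes $D$ of any fixed side covering $\Z^d$, $\Var_tf\le2\sum_D\E_t\Var^Df$.
\item[(b)] If $f$ has influences $c_i$, then $\|f-\E_tf\|_\psi\le C(\sum c_i^2)^{1/2}$, with $C$ independent of $m$.
\item[(c)] If the $f_k$ depend on disjoint sets of coordinates, then $\Var_t\sum f_k\le3\sum\Var_tf_k$.
\end{itemize}
\end{lemma}

\pf (a) Suppose that the sites are split into $A$ and $A'$, with maximal correlation $\rho$. The conditional expectations given $\omega_A$ and given $\omega_{A'}$ are two projections whose sum has norm at most $1+\rho$ on centered functions. Hence
\[
(1-\rho)\Var_tf\le\E_t\Var^Af+\E_t\Var^{A'}f
\]
(cf.\ Bertini, Cancrini and Cesi (2002)). Apply this conditionally along the binary splitting of the indices of the cubes.

(b) We follow Aida and Stroock (1994). Let $\E_tf=0$ and $\sum c_i^2=1$, and let $|u|$ be small. Let $f^i$ be $f$ with $\omega_i$ set to $0$. By \eqref{site},
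\[
\Var^{\{i\}}e^{uf/2}\le Cu^2e^{uf^i}\le Cu^2\,\E_t[e^{uf}\mid\omega_{I\setminus\{i\}}].
\]
By (a), $M(u)=\E_te^{uf}$ satisfies $M(u)-M(u/2)^2\le Cu^2M(u)$. Iteration gives
\[
M(u)\le\prod_{k\ge0}(1-C4^{-k}u^2)^{-2^k}\le C.
\]

(c) As in Bradley (1992), for any signs $s_k$ we have $\Var_t\sum f_k\le\frac{1+\rho_0}{1-\rho_0}\Var_t\sum s_kf_k$. Average over the signs. \eop

\step{Step 2: Product approximation for separated sets}

\begin{lemma}\label{L2}
Let $I=D_1\cup\dots\cup D_K$, where the $D_k$ are at mutual distances at least $\ell$, and each of $D_2,\dots,D_K$ lies in a cube of side $L\ge\ell$. Suppose that property (b) holds for all conjugate measures with parameter $t$ on each $D_k$. For every admissible $U$ there is a product measure $Q=\bigotimes_kQ_k$ such that, with
\[
U_k=\E_Q[U\mid\omega_{D_k}]-\E_QU,\qquad W=U-\E_QU-\sum_kU_k,
\]
we have $Q_k=P_t^{U_k}$ and, under $Q$,
\[
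\|W\|_\psi\le CK(L/\ell)^d\ell^{-\eta}.
\]
Moreover $dP_t^U/dQ=e^{tW}/\E_Qe^{tW}$. If $K=2$, then under $P_t^U$,
\begin{equation}\label{direct}
\rho(D_1,D_2)\le C|t|(L/\ell)^d\ell^{-\eta}.
\end{equation}
\end{lemma}

\pf By \eqref{site}, every conjugate measure on $D_k$ has density at most $\exp\{C|t|\sum_{i\in D_k}(1+|\omega_i|)\}$, which is square integrable. The $K$-tuples of probability densities obeying these bounds form a closed, bounded, convex subset of $\prod_kL^2(\mu^{D_k})$. The map $(Q_k)\mapsto(P_t^{U_k})$ preserves this set.

If a sequence of tuples converges weakly, then so do the tensor products of their components. The functions $U_k$ then converge pointwise, and the image densities converge in $L^2$ by domination. So the map is continuous and compact, and Schauder's theorem gives a fixed point $Q$. The formula for $dP_t^U/dQ$ follows.

Write $U=\sum f_j$ and correspondingly $W=\sum W_j$. For any index $k_0$,
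\[
W_j=\big(f_j-\E_Q[f_j\mid\omega_{D_{k_0}}]\big)-\sum_{k\ne k_0}\big(\E_Q[f_j\mid\omega_{D_k}]-\E_Qf_j\big).
\]
In the first bracket, integrate out the blocks $k\ne k_0$ one at a time. Property (b) gives
\[
\|W_j\|_\psi\le C\sum_{k\ne k_0}\delta_j(D_k).
\]
Take $k_0=k$ if $\dist(j,D_k)<\ell/2$ for some $k\ge2$, and $k_0=1$ otherwise. Every block with $k\neq k_0$ is then at distance at least $\ell/2$ from $j$. The terms with $k\ge2$ are summed over $j$ by \eqref{geom}. The term $\delta_j(D_1)$ occurs for at most $CKL^d$ values of $j$, and is at most $C\ell^{-d-\eta}$. This proves the bound on $W$.

Let $K=2$ and $\theta=|t|\|W\|_\psi$. We may assume $\theta\le1/16$, since $\rho\le1$. The density $p=dP_t^U/dQ$ satisfies \eqref{dens}, and by Jensen's inequality so do its marginals $p_1,p_2$. The Cauchy--Schwarz inequality gives
\[
\rho(D_1,D_2)^2\le\E_Q\frac{(p-p_1p_2)^2}{p_1p_2}\le\|p-p_1p_2\|_4^2\,\|1/p_1\|_2\,\|1/p_2\|_2\le C\theta^2.
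\]
\eop

\step{Step 3: Mixing of the conjugate measures}

\begin{lemma}\label{L3}
There are $C_0$ and $t_0>0$ with $C_0t_0\le\rho_0$ such that every conjugate measure with $|t|\le t_0$ satisfies
\[
\rho(A,A')\le C_0|t|\dist(A,A')^{-\eta}\quad\text{for all disjoint }A,A'.
\]
\end{lemma}

\pf We use induction on $|I|$, with constants chosen at the end. There is nothing to prove for one site. Assume the assertion, and hence Lemma \ref{L1}, for fewer than $|I|$ sites.

Fix $t$. Let $\varrho(A,A')$ be the supremum of $\rho(A,A')$ over all conjugate measures on all sets $I'$ with $A\cup A'\subset I'\subset I$. It is zero if either set is empty. It also bounds the maximal correlation after conditioning on other coordinates. Put
\[
r(\ell)=\max\{\varrho(A,A'):\dist(A,A')\ge\ell\},\qquad R=\sup_{\ell>0}\ell^\eta r(\ell).
\]
Since $I$ is finite, $R<\infty$. The supremum may be restricted to integers $\ell$. We must show that $R\le C_0|t|$. Below, $f$ and $h$ are centered functions of $\omega_A$ and $\omega_{A'}$ of unit variance.

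\smallskip\emph{A preliminary bound.} For $i\in A$,
\[
\E_tfh=\E_t\big[\E_t[f\mid\omega_i]\,h\big]+\E_t\Cov_t(f,h\mid\omega_i).
\]
Apply \eqref{one} to the first term and the induction hypothesis to the second. This gives
\begin{equation}\label{apriori}
r(1)\le(C_1+C_0)|t|.
\end{equation}

\emph{One set of bounded diameter.} Let $A$ lie in a cube of side $L\ge\ell$, with $\dist(A,A')\ge\ell$. Let $D$ consist of the sites of $I'\setminus A$ at distance less than $\ell/2$ from $A$. Then
\[
\E_tfh=\E_t\big[\E_t[f\mid\omega_D]\,\E_t[h\mid\omega_D]\big]+\E_t\Cov_t(f,h\mid\omega_D).
\]
The two conditional expectations have $L^2$ norms at most $r(1)$ and $r(\ell/2)$. Given $\omega_D$, apply \eqref{direct} with $D_2=A$ and $D_1=I'\setminus(A\cup D)$. Both sets have fewer than $|I|$ sites. We obtain
\begin{equation}\label{near}
\varrho(A,A')\le r(1)r(\ell/2)+C_2|t|(L/\ell)^d\ell^{-\eta},
\end{equation}
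where $C_2$ does not depend on $C_0$.

\smallskip\emph{Tensorization.} For disjoint unions $A=A_1\cup A_2$ and $A'=A_1'\cup A_2'$ we claim that
\begin{equation}\label{tensor}
\varrho(A,A')\le\max\{\varrho(A_1,A_1'),\varrho(A_2,A_2')\}+\varrho(A_2,A_1')+\varrho(A_1,A_2').
\end{equation}
Let $\bar f,\bar h$ be the conditional expectations of $f,h$ given $\omega_{A_1\cup A_1'}$. Let $f_1=\E_t[f\mid\omega_{A_1}]$ and $h_1=\E_t[h\mid\omega_{A_1'}]$. Conditioning on $\omega_{A_1}$ shows that $\|\bar f-f_1\|_2\le\varrho(A_2,A_1')$. Likewise $\|\bar h-h_1\|_2\le\varrho(A_1,A_2')$. Hence
\[
\E_t\bar f\bar h\le\varrho(A_1,A_1')\|\bar f\|_2\|\bar h\|_2+\varrho(A_2,A_1')+\varrho(A_1,A_2').
\]
Conditioning on $\omega_{A_1\cup A_1'}$ gives
\[
\E_t(f-\bar f)(h-\bar h)\le\varrho(A_2,A_2')\|f-\bar f\|_2\|h-\bar h\|_2.
\]
Since $\|\bar f\|_2\|\bar h\|_2+\|f-\bar f\|_2\|h-\bar h\|_2\le1$, adding proves \eqref{tensor}. Taking $A_2'=\emptyset$ shows that $\varrho$ is subadditive in each argument.

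\smallskip\emph{Arbitrary sets.} Let $\dist(A,A')\ge\ell$, with $\ell$ an integer. Take a grid of cubes $D_z$, $z\in\Z^d$, of side $L=q\ell$, where $q$ is a large integer. For $v\in\{0,1,2\}^d$ and $e\in\{-1,0,1\}^d$, put
\[
A_y=A\cap D_{v+3y},\qquad A_y'=A'\cap D_{v+e+3y},\qquad y\in\Z^d.
\]
Then $\dist(A_y,A'_{y'})\ge|y-y'|L$. Applying \eqref{tensor} along the binary splitting of the indices $y$ gives
\[
\varrho\Big(\bigcup_yA_y,\bigcup_yA_y'\Big)\le\max_y\varrho(A_y,A_y')+2d\sum_{k\ge0}r(2^kL).
\]
Sum over the $9^d$ pairs $(v,e)$ by subadditivity, and use \eqref{near}. After multiplying by $\ell^\eta$ and taking suprema, we find
\[
R\le9^d\Big(2^\eta r(1)R+C_2q^d|t|+\frac{2d\,q^{-\eta}}{1-2^{-\eta}}R\Big).
\]
Choose $q$ so that the last term contributes at most $R/4$, and put $C_0=2\cdot9^dC_2q^d$. Then choose $t_0$ so that $C_0t_0\le\rho_0$ and $9^d2^\eta(C_0+C_1)t_0\le1/4$. These choices do not depend on $I$. By \eqref{apriori}, $R\le R/2+C_0|t|/2$, which completes the induction. \eop

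From now on, properties (a)--(c) hold for all conjugate measures.

\step{Step 4: Stability of the variance}

\begin{lemma}\label{L4}
For any conjugate measure $P_t$ and any admissible $G=\sum_{j\in J}f_j$ on the same sites,
\[
|\Var_tG-\Var_0G|\le C|t||J|.
\]
\end{lemma}

\pf Let $t\neq0$. Let $m\ge0$ be the largest integer with $2^{md}t^2\le c_1$, where $c_1$ is a small constant and $t_0^2\le c_1$. For $k\ge0$, obtain $f_j^k$ from $f_j$ by integrating the coordinates with $|i-j|\ge2^k$ against $\mu$. Put $f_j^{-1}=\E_0f_j$ and $G^k=\sum_jf_j^k$. Each $G^k$ is admissible.

Condition on the coordinates that are not integrated, and apply (b), \eqref{mean} and \eqref{tails}. For $-1\le k\le m$ and $\ell=2^k$, under both $P_t$ and $P_0$,
\begin{equation}\label{approx}
\|f_j-f_j^k\|_\psi\le C\ell^{-d-\eta}+C|t|\ell^{-d/2-\eta}\le C\ell^{-d-\eta}.
\end{equation}

\emph{Large scales.} Let $s\in\{0,t\}$ and take a grid of cubes $D$ of side $\ell=2^m$. Put
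\[
\beta_{jD}=\big(\E_s\Var^D(f_j-f_j^m)\big)^{1/2}.
\]
If $\dist(j,D)<\ell$, then $\beta_{jD}\le C\ell^{-d-\eta}$ by \eqref{approx}. Otherwise $f_j^m$ does not depend on $\omega_D$, and $\beta_{jD}\le C\delta_j(D)$ by (b). Hence $\sum_j\beta_{jD}\le C$ by \eqref{geom}. Grouping the cubes by their distance from $j$ gives
\[
\sum_D\beta_{jD}\le C\sum_{k\ge0}2^{kd/2}(2^k\ell)^{-d-\eta}\le C\ell^{-d}.
\]
By (a),
\[
\Var_s(G-G^m)\le2\sum_D\Big(\sum_j\beta_{jD}\Big)^2\le C|J|\ell^{-d}\le Ct^2|J|.
\]
Both $G$ and $G^m$ have variance $O(|J|)$, by (b) and \eqref{ci}. Thus $|\Var_sG-\Var_sG^m|\le C|t||J|$.

\smallskip\emph{Small scales.} We have $\Var_sG^m=\sum_{k=0}^m\Cov_s(G^k-G^{k-1},G^k+G^{k-1})$. It suffices to show that the $k$-th term changes by $O(|t||J|2^{-k\eta})$ between $s=0$ and $s=t$.

Take a grid of cubes $D_z$ of side $\ell=2^k$, put $J_z=J\cap D_z$, and set
\[
u_z=\sum_{j\in J_z}(f_j^k-f_j^{k-1}),\qquad v_z=\sum_{j\in J_z}(f_j^k+f_j^{k-1}).
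\]
For $s\in\{0,t\}$, \eqref{approx} and (b) give, under $P_s$,
\begin{equation}\label{uv}
\|u_z\|_4\le C|J_z|\ell^{-d-\eta},\qquad\|v_z-\E_sv_z\|_4\le C|J_z|^{1/2}.
\end{equation}

Suppose $|z-z'|\le2$. Then $(u_z,v_{z'})$ depends on at most $C\ell^d$ coordinates. The $P_t$-marginal on these coordinates is a mixture of conjugate measures. By (b) under $P_0$ and \eqref{dens}, its density $p$ satisfies $\|p-1\|_2\le C|t|\ell^{d/2}$, provided $c_1$ is small. Therefore
\[
|\Cov_t(u_z,v_{z'})-\Cov_0(u_z,v_{z'})|\le C|t|\ell^{d/2}\cdot|J_z|\ell^{-d-\eta}\cdot\ell^{d/2}.
\]
The sum over these pairs is $O(|t||J|\ell^{-\eta})$.

If $|z-z'|\ge3$, then $u_z$ and $v_{z'}$ depend on disjoint coordinates, so their $P_0$-covariance vanishes. Each such pair can be written uniquely as
\[
z=z_0+5y,\qquad z'=z_0+e+5y',\qquad z_0\in\{0,\dots,4\}^d,\quad|e|\le2,\quad y\ne y'.
\]
Fix $z_0$ and $e$. Let $\Theta$ contain each index $y$ independently with probability $1/2$. Then
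\[
\sum_{y\ne y'}\Cov_t(u_{z_0+5y},v_{z_0+e+5y'})=4\,\E_\Theta\Cov_t\Big(\sum_{y\in\Theta}u_{z_0+5y},\sum_{y'\notin\Theta}v_{z_0+e+5y'}\Big).
\]
The two sums on the right depend on disjoint coordinates. By Lemma \ref{L3}, (c) and \eqref{uv}, the absolute value is at most
\[
C|t|\Big(\sum_z\Var_tu_z\Big)^{1/2}\Big(\sum_z\Var_tv_z\Big)^{1/2}\le C|t||J|\ell^{-d/2-\eta}.
\]
Summing over $z_0$ and $e$ finishes the proof. \eop

\step{Step 5: The variance contributed by a cube}
Fix $n$ and a large cube $I\supset\Gamma_n$. Let $f_j$ be obtained from $X_j$ by integrating out the innovations outside $I$. Then $S=\sum_{j\in\Gamma_n}f_j$ is admissible. We let $I\uparrow\Z^d$ in Step 7.

By \eqref{cov} and \eqref{tails}, $\sum_{|k|\ge\ell}|\Cov(X_0,X_k)|\le C\ell^{-1/2}$. Splitting the covariance sum at $|k|=\sqrt L$ gives, for a cube $D$ of side $L$,
\begin{equation}\label{varcube}
\Var\sum_{j\in D}X_j=\sigma^2L^d+O(L^{d-1/4}).
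\end{equation}
Write $D^\circ=\{j\in D:\dist(j,\Z^d\setminus D)\ge\sqrt L\}$.

\begin{lemma}\label{L5}
Let $D\subset\Gamma_n$ be a cube of side $L$. Let $\nu$ be a possibly random probability measure on $\R^{I\setminus D}$ such that
\[
\E\int|\omega_i|\,d\nu\le C'|i-j|^\eta\quad\text{for all }i\in I\setminus D,\ j\in D^\circ.
\]
Let $\tilde S=\int S\,d\nu$, a function on $\R^D$. Its variance under $P_t^{\tilde S}$ satisfies
\[
\E\big|\Var_t\tilde S-\sigma^2L^d\big|\le CL^d(|t|+L^{-1/24}),
\]
where $C$ also depends on $C'$.
\end{lemma}

\pf The variances are $O(L^d)$, so we may assume that $L$ is large. Write $\tilde f_j=\int f_j\,d\nu$. By (b) and \eqref{geom}, the sum of the $\tilde f_j$ with $\dist(j,D)\ge L$ has bounded variance under $P_t^{\tilde S}$ and under $P_0$. Lemma \ref{L4}, applied to the other terms, gives
\[
\Var_t\tilde S=\Var_0\tilde S+O(|t|L^d+L^{d/2}).
\]

Put $\ell=\sqrt L$. The function $\sum_{j\notin D^\circ}\tilde f_j$ has bounded influences. They are $O(\ell^{-d/2})$ at sites whose distance from $\Z^d\setminus D$ is at least $2\ell$. Its $P_0$-variance is therefore $O(L^{d-1/2})$.

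For $j\in D^\circ$, let $\hat f_j=\E[X_j\mid\varepsilon_i,\,|i-j|<\ell]$ and $\zeta_j=\|\tilde f_j-\hat f_j\|_{L^2(P_0)}$. By the assumption on $\nu$ and \eqref{tails}, $\E\zeta_j\le C\ell^{-d/2}$. Apply (a) with single sites, and use $\sum\delta_i^{2/3}<\infty$:
\[
\Var_0\sum_{j\in D^\circ}(\tilde f_j-\hat f_j)\le C\sum_i\Big(\sum_{j\in D^\circ}\min(\delta_{i-j},\zeta_j)\Big)^2\le C\sum_i\sum_{j\in D^\circ}\delta_{i-j}^{2/3}\zeta_j^{1/3}\le C\sum_{j\in D^\circ}\zeta_j^{1/3}.
\]
The expectation of the right side is $O(L^{d-1/12})$. The same calculation gives
\[
\Var\sum_{j\in D^\circ}(X_j-\hat f_j)=O(L^{d-1/12}).
\]
Now compare standard deviations and apply \eqref{varcube} to $D^\circ$. \eop

\step{Step 6: A local estimate under the conjugate measure}
Assume $\sigma>0$. Let $n$ be large and $0\le t\le t_1$, with $t_1\le t_0/2$ small. Let $P_t=P_t^S$, and take $I$ so large that $|\Var_0S-B_n|\le1$. Put
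\[
b^2=\Var_0S=\sigma^2N(1+O(n^{-1/4})),\qquad Y=S-\E_tS,\qquad\gamma=t+N^{-1/2}.
\]
We shall prove that, for bounded intervals $\Delta$,
\begin{equation}\label{local}
|P_t(Y\in\Delta)-P(b\xi\in\Delta)|\le C(1+t|\Delta|)/b.
\end{equation}

\emph{Conditionally independent blocks.} Put
\[
\kappa=\frac{\eta}{8d+8},\qquad L=\lceil n^{1-\kappa}\rceil,\qquad\ell=\lceil n^{1-2\kappa}\rceil,\qquad K=\Big\lfloor\frac{2n+1}{L+\ell}\Big\rfloor^d.
\]
Place $K$ cubes $D_k$ of side $L$ in $\Gamma_n$, at mutual distances at least $\ell$. Then $K\asymp n^{d\kappa}$ and $KL^d=N(1+O(n^{-\kappa}))$. Let $I_0=I\setminus\bigcup D_k$ and
\[
\mathcal G=\{|\omega_i|\le(n+|i|)^{\eta/4}\text{ for all }i\in I_0\}.
\]
By \eqref{site}, $P_t(\mathcal G^c)\le C/N$.

For each value of $\omega_{I_0}$, apply Lemma \ref{L2} to $S$ with these coordinates frozen. We obtain $Q$, $U_k$ and $W$, with $\E_QW=0$ and $\|W\|_\psi\le n^{-\eta/2}$ under $Q$. The fixed points form a Borel set with nonempty sections over $\omega_{I_0}$, so the measurable selection theorem lets us choose $Q$ measurably. Since $1\le\E_Qe^{tW}\le e^t$, we also have $\|W\|_\psi\le2n^{-\eta/2}$ under $P_t$.

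Define $\tilde P$ by drawing $\omega_{I_0}$ from $P_t(\cdot\mid\mathcal G)$ and then the other coordinates from $Q$. Thus
\begin{equation}\label{RN}
\frac{d\tilde P}{dP_t}=\frac{\mathbf 1_{\mathcal G}}{P_t(\mathcal G)}\,e^{-tW}\,\E_Qe^{tW}.
\end{equation}
Put
\[
\tilde Y=Y-W=M+\sum_kU_k,\qquad M=\E_QS-\E_tS,\qquad\phi(v)=\tilde\E e^{v\tilde Y/b}.
\]
Given $\omega_{I_0}$, the variable $M$ is constant. The $U_k$ are independent and centered under $Q$, with $\|U_k\|_\psi\le CL^{d/2}$.

On $\mathcal G$, for $i\in I_0$ and $j\in D_k^\circ$, we have $|i-j|\ge n^{1/4}$ and hence $|\omega_i|\le3|i-j|^\eta$. The other coordinates have bounded first moments under $Q$. So Lemma \ref{L5} applies, and on $\mathcal G$,
\begin{equation}\label{condvar}
\sum_k\Var_QU_k=b^2(1+O(t+n^{-c})).
\end{equation}

\emph{Real arguments.} Let $V=\gamma^{-1/p}$, where $p$ is a large fixed integer. Then $V\le\min(t^{-1/p},N^{1/(2p)})$. Choosing $p$, and then $t_1$ and $n_0$, we can ensure that $V\ge2$ and that
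\[
V^2(t+n^{-c}),\qquad V^3K^{-1/2},\qquad V^3/b,\qquad V^2n^{-\eta/2}
\]
are all smaller than any prescribed constant. Lemma \ref{L4} and Taylor's formula give, for real $|v|\le2V$,
\begin{equation}\label{realmgf}
\log\E_te^{vY/b}=\frac{v^2}2\big(1+O(t+|v|/b)\big).
\end{equation}
Write $\phi(v)=\E_t[e^{vY/b}Z_v]$, where $Z_v=e^{-vW/b}\,d\tilde P/dP_t$. For real $|v|\le1$, \eqref{RN} gives $\|Z_v-1\|_2\le C\gamma$. For real $|v|\le V$ it gives $Z_v\le Ce^{2|W|}$, so $\|Z_v\|_{1+V^2}\le C$. In the first case use the Cauchy--Schwarz inequality. In the second use H\"older's inequality with exponents $1+V^{-2}$ and $1+V^2$. By \eqref{realmgf}, the function $A(v)=e^{-v^2/2}\phi(v)$ satisfies
\begin{equation}\label{Areal}
A(v)=1+O(\gamma)\ \text{ on }[-1,1],\qquad A(v)\le C\ \text{ on }[-V,V].
\end{equation}

\emph{Complex arguments.} For complex $|v|\le V$, the quantity $|v|\|U_k\|_\psi/b\le CVK^{-1/2}$ is small. Hence
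\[
\E_Qe^{vU_k/b}=\exp\Big\{\frac{v^2}{2b^2}\Var_QU_k+O(V^3K^{-3/2})\Big\}.
\]
Multiplying over $k$ and using \eqref{condvar}, we obtain on $\mathcal G$
\[
e^{-v^2/2}\,\E_Qe^{v\tilde Y/b}=\exp\{vM/b+O(1)\}.
\]
Apply this at $v$ and at $\operatorname{Re}v$. With \eqref{Areal}, it gives
\[
|A(v)|\le C\,\tilde\E e^{M\operatorname{Re}v/b}\le CA(\operatorname{Re}v)\le C.
\]
Thus $A$ is analytic and bounded in the disc $|v|<V$.

Let $T$ be the Taylor polynomial of $A$ at $0$ of degree $p-1$. By Cauchy's inequality,
\[
|A(v)-T(v)|\le C(|v|/V)^p=C\gamma|v|^p,\qquad|v|\le V/2.
\]
By \eqref{Areal}, $T-1=O(\gamma)$ on $[-1,1]$. Since $p$ is fixed, all coefficients of $T-1$ are $O(\gamma)$. Also $T(0)=1$. Consequently, for real $|u|\le V/2$,
\begin{equation}\label{small}
|\phi(\mathrm iu)-e^{-u^2/2}|\le C\gamma(|u|+|u|^p)e^{-u^2/2}.
\end{equation}

\emph{Large frequencies.} Fix $\omega_{I_0}\in\mathcal G$, an index $k$, and $0<|s|\le s_0$. Choose a cube $D'\subset D_k^\circ$ of side
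\[
L'=\big\lfloor\min\{L/2,(c_2/s^2)^{1/d}\}\big\rfloor.
\]
Here $c_2$ is small, and $s_0$ is then taken small enough to make $L'$ large. Condition $Q_k$ on the coordinates in $D_k\setminus D'$. Lemma \ref{L5} applies to $D'$, with $\nu$ random through these coordinates. It gives $\E_{Q}\Var^{D'}U_k\ge\sigma^2L'^d/2$. By (b), the conditional fourth central moment of $U_k$ is at most $CL'^{2d}$.

For any $Z$ with four moments, symmetrization gives
\[
|\E e^{\mathrm isZ}|^2\le1-s^2\Var Z+Cs^4\E(Z-\E Z)^4.
\]
Apply this conditionally and use Jensen's inequality:
\[
|\E_Qe^{\mathrm isU_k}|^2\le1-\tfrac12\sigma^2s^2L'^d+Cs^4L'^{2d}\le1-c\min(s^2L^d,1).
\]
Multiplying over $k$, we get $|\phi(\mathrm iu)|\le e^{-c\min(u^2,K)}$ for $|u|\le s_0b$. Since $e^{-cV^2}+be^{-cK}\le C\gamma$, this and \eqref{small} yield
\begin{equation}\label{L1bound}
\int_{|u|\le s_0b}|\phi(\mathrm iu)-e^{-u^2/2}|\Big(1+\frac1{|u|}\Big)du\le C\gamma.
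\end{equation}

\emph{Inversion.} We use Selberg's functions (see Vaaler (1985)). For a bounded interval $\Delta$ there are continuous integrable functions $\chi_-\le\mathbf 1_\Delta\le\chi_+$ whose Fourier transforms $\hat\chi_\pm(s)=\int e^{-\mathrm isy}\chi_\pm(y)\,dy$ vanish for $|s|>s_0$, and for which $\int|\chi_\pm-\mathbf 1_\Delta|=2\pi/s_0$. In particular,
\[
|\hat\chi_\pm(s)|\le\min(|\Delta|,2/|s|)+C,\qquad|\E\chi_\pm(b\xi)-P(b\xi\in\Delta)|\le C/b.
\]
Fourier inversion and \eqref{L1bound} give
\begin{equation}\label{tildelocal}
|\tilde P(\tilde Y\in\Delta)-P(b\xi\in\Delta)|\le\frac Cb+C\gamma\min\Big(\frac{|\Delta|}b,1\Big)\le C\,\frac{1+t|\Delta|}b.
\end{equation}

On $\mathcal G\cap\{|W|\le1\}$ we have $|Y-\tilde Y|\le1$ and $d\tilde P/dP_t=1+O(\gamma)$. The complement has probability $O(1/N)$ under both measures. Apply \eqref{tildelocal} to $\Delta$ enlarged, and to $\Delta$ shrunk, by $1$ at each end. The factor $1+O(\gamma)$ costs no more than the right side of \eqref{tildelocal}, because $P(b\xi\in\Delta)\le\min(|\Delta|/b,1)$. This proves \eqref{local}. Negative $t$ is handled by replacing $g$ with $-g$.

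\step{Step 7: Passage to the limit and selection of $t$}
Let $I\uparrow\Z^d$ with $n$ fixed. Then $S\to S_n$ almost surely, and $\E e^{2t_0|S|}\le\E e^{2t_0|S_n|}<\infty$. So the conjugate measures, extended by $\mu$ outside $I$, converge to $P_{n,t}$ in total variation. The means and variances of $S$ converge as well. Lemma \ref{L3} passes to the limit for bounded functions of finitely many coordinates, and these are dense in $L^2$. This proves Theorem \ref{T3}(i). Parts (ii) and (iii) follow from Lemma \ref{L4} and \eqref{local}.

Now write $b=\sqrt{B_n}\asymp n^{d/2}$. By (ii),
\[
\Lambda_n'(t)=tb^2(1+O(t)),\qquad\Lambda_n(t)=\tfrac12t^2b^2(1+O(t)).
\]
For $0<x\le cb$, the equation $\Lambda_n'(t)=xb$ therefore has a solution $t\in(0,t_1]$, and
\begin{equation}\label{saddle}
tb=x(1+O(x/b)),\qquad\Lambda_n^*(xb)=txb-\Lambda_n(t)=\frac{x^2}2+O\Big(\frac{x^3}b\Big).
\end{equation}
This shows that $\lambda_n$ is uniformly bounded. Changing the measure gives
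\[
1-F_n(x)=e^{-\Lambda_n^*(xb)}\int_0^\infty te^{-ty}\,P_{n,t}(0\le S_n-xb\le y)\,dy.
\]
By (iii), the integral equals $\Psi(tb)+O(1/b)$, where
\[
\Psi(v)=\frac1{\sqrt{2\pi}}\int_0^\infty e^{-vy-y^2/2}dy=e^{v^2/2}(1-\Phi(v)).
\]
For $v\ge0$ we have $\Psi(v)\asymp(1+v)^{-1}$ and $|\Psi'(v)|\le C(1+v)^{-2}$. By \eqref{saddle}, the integral is
\[
\Psi(x)\Big(1+O\Big(\frac{1+x}b\Big)\Big).
\]
This proves \eqref{result} for $x>0$. For $x=0$, use (iii) with $t=0$ and $\Delta\uparrow[0,\infty)$. Corollary \ref{C1} follows once $c$ is so small that the last factor in \eqref{result} lies in $[1/2,3/2]$. \eop

\bigskip\noindent\textbf{Proof of Theorem \ref{T2}}\\

\noindent Let the $\varepsilon_i$ be symmetric signs. For $m\ge1$, put $N_m=|\Gamma_{2^m}|$ and
\[
Z_{j,m}=N_m^{-1/2}\sum_{i\in\Gamma_{2^m}}\varepsilon_{j+i},\qquad h_{j,m}=\frac{|Z_{j,m}|-\E|Z_{j,m}|}{mN_m},\qquad X_j=\varepsilon_j+\theta\sum_{m\ge1}h_{j,m}.
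\]
Here $\theta\in(0,1)$ will be small, and the constants below do not depend on it. The field is bounded. Its Lipschitz coefficients are at most $\mathbf 1\{i=0\}+\sum_{2^m\ge|i|}m^{-1}N_m^{-3/2}$, which is of the stated order.

Write $S_n=T+\theta U$ with $T=\sum_{j\in\Gamma_n}\varepsilon_j$. When all signs are reversed, $T$ changes sign and $U$ does not. Hence $B_n\ge N$, so $\sigma\ge1$, and
\[
\E S_n^3=3\theta\,\E T^2U+\theta^3\,\E U^3.
\]
Put $k=\lfloor\log_2n\rfloor$.

For distinct $i,i'\in j+\Gamma_{2^m}$, the number $e_m=\E\varepsilon_i\varepsilon_{i'}h_{j,m}$ depends only on $m$. Expanding $Z_{j,m}^2$ gives
\[
(N_m-1)e_m=\frac{\Cov(Z_{j,m}^2,|Z_{j,m}|)}{mN_m}\ge\frac c{mN_m},
\]
because the covariance is positive for each $m$ and has a positive limit. Moreover $\E T^2h_{j,m}=q(q-1)e_m\ge0$, where $q=|\Gamma_n\cap(j+\Gamma_{2^m})|$. For $j\in\Gamma_n$ and $m\le k$ we have $q\ge\max(2,2^{-d}N_m)$. Therefore
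\[
\E T^2U\ge cN\sum_{m\le k}\frac1m.
\]

Let $U^{(m)}=\sum_{j\in\Gamma_n}\sum_{m'\le m}h_{j,m'}$. Then $\E(U^{(m)})^3-\E(U^{(m-1)})^3$ is a sum of $3N$ terms $\E[h_{j,m}U'U'']$, with $U',U''\in\{U^{(m)},U^{(m-1)}\}$. In such a term, only the summands of $U'$ and $U''$ indexed within distance $2^{m+2}$ of $j$ contribute. Otherwise one of the three centered factors is independent of the other two. The restricted sums have $L^3$ norms $O(N_m^{1/2})$ by the bounded difference inequality, while $\|h_{j,m}\|_3\le C/(mN_m)$. So each term is $O(1/m)$.

Also $\|U-U^{(k)}\|_3\le CN\sum_{m>k}N_m^{-1}\le C$ and $\|U\|_3\le C\sqrt N$. It follows that $|\E U^3|\le CN\sum_{m\le k}1/m$. For small $\theta$ we conclude that
\begin{equation}\label{third}
\E S_n^3/N\to\infty.
\end{equation}

Suppose that \eqref{zone} held on $[0,\log n]$ for both $X$ and $-X$. On this interval we would have
\[
\big|P(S_n\ge x\sqrt{B_n})-P(S_n\le-x\sqrt{B_n})\big|\le C(1+x^3)e^{-x^2/2}N^{-1/2}.
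\]
For $x>\log n$, both probabilities are at most $e^{-cx^2}$ by the bounded difference inequality. Integrating against $3x^2\,dx$ would give $\E S_n^3=O(N)$, contrary to \eqref{third}. So one of $X$ and $-X$ has the required properties. \eop

\bigskip\noindent\textbf{Proof of Corollary \ref{C2}}\\

\noindent Let $b=\sqrt{B_n}$, $y=xb$ with $0<x\le cb$, and $r(y)=\sqrt{2\Lambda_n^*(y)}$. By \eqref{saddle}, $r(y)=x(1+O(x/b))$ and $r'(y)=t/r(y)\asymp1/b$. Theorem \ref{T1} and the bounds on $\Psi$ give
\[
\log P(S_n\ge y)=\log\big(1-\Phi(r(y))\big)+O\Big(\frac{1+x}b\Big).
\]
The derivative in $y$ of the main term is
\[
-\frac{r'(y)}{\sqrt{2\pi}\,\Psi(r(y))}\le-c\,\frac{1+x}b.
\]
Hence $P(S_n\ge y_{p,n}+C)<p<P(S_n\ge y_{p,n}-C)$ for a large constant $C$. Both points lie in the range of Theorem \ref{T1} if $n_0$ is large and the constant in $p\ge e^{-cn^d}$ is small. \eop

\end{document}
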